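# CacheMuon Without Bounded Staleness: The Price of Reusing the Polar Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

CacheMuon lowers the cost of Muon by applying an old orthogonalizing transform to the current momentum. Its existing convergence theorem needs every cached direction to lie within spectral distance $\bar\delta<1$ of the polar factor, and it loses a factor $1/(1-\bar\delta)$. We remove this hypothesis and this factor. Suppose the reuse gate only keeps updates below an arbitrary spectral norm $b$, the cache expires after one momentum window, and the normalization constant is tuned. Then CacheMuon on $n\times m$ matrices, $n\le m$, reaches average nuclear gradient norm $O((b\,n\sigma^2L\Delta_1/N)^{1/4})$ in $N$ steps under smoothness and bounded variance. The sample cost of reuse is therefore a factor $b$, where inexact-oracle theory gives $b^4$ under an additional alignment assumption. We also bound the cache miss rate by $O(N^{-1/2})$ without assuming temporal smoothness. Two lower bounds show that, at the prescribed momentum, both guarantees have the right dependence on $b$.

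## 1 Introduction

Muon moves a matrix parameter along the polar factor of its momentum, approximated by Newton–Schulz iterations [Jordan et al., 2024]. To avoid a new solve at every step, Dev et al. [2026] introduced CacheMuon. It stores the left transform produced by one solve and applies it to later momenta until a residual test fails.

Their main theorem treats reuse as an oracle error. Let $\eta$ be the step size, $\beta$ the momentum and $\alpha=1-\beta$. Assume that the fresh solver has error at most $\varepsilon_{\rm ref}$ and that the Gram matrix moves by at most $\bar\tau$ between refreshes. Let $L_Q$ be the Lipschitz constant of the solver's transform. If $\bar\delta=L_Q\bar\tau+\varepsilon_{\rm ref}<1$, the average expected nuclear norm of the gradient is at most

$$
\frac1{1-\bar\delta}\left[\frac{\Delta_1}{N\eta}+\frac{2\mathbb E e_1}{N\alpha}+\frac{2\beta L\eta b}{\alpha}+2\sigma\sqrt{n\alpha}+\frac{L\eta b^2}{2}\right],\qquad b=1+\bar\delta. \tag{1}
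$$

Here $\Delta_1$ is the initial objective gap, $e_1$ the initial momentum error, $L$ the smoothness constant and $\sigma^2$ the noise variance.

The hypothesis is far from what the algorithm enforces. For the published coefficients $L_Q>7\cdot10^7$, so it requires $\bar\tau<2\cdot10^{-8}$ (Appendix A). The residual test with threshold $\gamma\ge2$ accepts the zero matrix. It also accepts directions with a singular value of order $\gamma^{1/2}n^{1/4}$.

We show that closeness to the polar factor is unnecessary. Up to normalization, the error of a stale transform is the gradient of a nonnegative energy of the momentum, and each refresh resets that energy to zero. The interaction between staleness and momentum error therefore telescopes. The same energy pays for cache misses. We prove four results.

- **Convergence without staleness assumptions.** With a tuned normalization constant and a cap on the cache age, a bound of the form (1) holds for every $b$, with a universal constant in place of $1/(1-\bar\delta)$. Only the lower-order initialization term changes. Weaker bounds hold without the tuning or the cap (Theorem 4.3).
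- **A matching lower bound.** For $b\le\sqrt n$, no step size or normalization constant improves the dependence on $b$ at the prescribed momentum (Theorem 4.5).
- **A tight bound on the miss rate.** With tuned parameters and $b\le\sqrt n$, the residual gate refreshes on a fraction $O(\alpha\sqrt n/\gamma)$ of the steps (Theorem 5.2 and Proposition 5.3).
- **A cheaper gate.** A test costing $O(nm)$ operations gives the minimax rate of exact Muon, with a hit rate tending to one (Section 5).

## 2 Related Work

**Inexact Muon.** Shulgin et al. [2025] introduced the additive error model behind (1). Qian and Richtárik [2026] allow vanishing singular values and obtain the factor $(1+\delta)^{1/4}/(1-\delta)$ for $\delta<1$. Choudhury et al. [2026] allow updates of any norm $b$ under Frobenius smoothness. They assume alignment with the momentum, and their noise and drift terms carry factors $b$ and $b^2$.

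Zhang and Lin [2026] obtain a sample factor $(1-\delta)^{-4}$ for unit-norm updates with alignment $1-\delta$. Even if a cached update of norm $b$ had the same inner product with the momentum as the polar factor, rescaling it to fit this model would cost $b^4$. Our treatment of small singular values follows an observation in their work and in that of Qian and Richtárik: singular values that contribute little to the nuclear norm need not be orthogonalized.

**Stale preconditioners.** Eschenhagen et al. [2025] refresh Shampoo's eigenbasis adaptively, and Nam and Ahn [2026] prove regret bounds for stale Shampoo by matrix perturbation. Che [2026] bounds the quality of a cached weighted oracle through the drift of its coordinates. Our rate contains no measure of preconditioner drift.

**Energy methods.** Chen et al. [2025] analyze Muon with a convex kinetic energy of the momentum, and storage functions go back to Willems [1972]. We borrow this viewpoint. Our storage function depends on the cache and measures only its error, so it can be reset at arbitrary data-dependent times. The momentum-tracking estimate is standard [Cutkosky and Mehta, 2020].

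**Lower bounds.** For large $m$, every method using only stochastic gradients needs $\Omega(n\sigma^2L\Delta_1/\mathcal E^4)$ samples to reach a small nuclear gradient norm $\mathcal E$ [Zhang and Lin, 2026, Theorem 3.1]; see also Hübler et al. [2026]. Our lower bound on the rate is specific to caching. It prescribes a trajectory and then interpolates an objective, following Drori and Shamir [2020].

## 3 Method

Let $W_t\in\mathbb R^{n\times m}$ with $2\le n\le m$, and let $W_1$ and $M_0$ be deterministic. Given a stochastic gradient $g_t$ at $W_t$ and $\alpha=1-\beta\in(0,1]$, set

$$
M_t=\beta M_{t-1}+\alpha g_t,\qquad \nu_t=\|M_t\|_F+\varepsilon,\qquad X_t=M_t/\nu_t ,
$$

where $\varepsilon>0$. We write $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm tr}$ for the spectral and nuclear norms.

### 3.1 Gram Newton–Schulz

A solver is a composition of odd polynomials, $\phi=p_K\circ\dots\circ p_1$. Write $\phi(s)=s\,\psi(s^2)$, and call $\kappa=\psi(0)$ the *gain*. In exact arithmetic, with any restart schedule, a fresh solve at step $t$ produces the transform $Q_t=\psi(X_tX_t^\top)$ [Dev et al., 2026, Appendix C].

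### 3.2 CacheMuon

Let $r_t\in\{0,1\}$ indicate a refresh, with $r_1=1$. The decision may depend on the whole past and on $g_t$. The anchor $a_t$ is the last refresh time up to $t$. The update is that of Dev et al.:

$$
\hat D_t=Q_{a_t}X_t,\qquad W_{t+1}=W_t-\eta\hat D_t .
$$

A *gate* inspects the candidate $Q_{a_{t-1}}X_t$ and triggers a refresh if it rejects it.

## 4 Convergence Analysis

Write $G_t=\nabla F(W_t)$, $\Delta_1=F(W_1)-\inf F<\infty$ and $e_0=\|G_1-M_0\|_{\rm tr}$. For a random sequence $x_t$, let $\operatorname{av}(x_t)=\frac1N\sum_{t=1}^N\mathbb E x_t$. The quantity to be bounded is $\mathcal G_N=\operatorname{av}(\|G_t\|_{\rm tr})$.

**Assumptions.** We keep the first two assumptions of Dev et al.

**(A1)** $\|\nabla F(W)-\nabla F(W')\|_{\rm tr}\le L\|W-W'\|_{\rm sp}$ for all $W,W'$.

**(A2)** $g_t=G_t+\zeta_t$, where $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\zeta_t\|_F^2\mid\mathcal F_t]\le\sigma^2$. Here $\mathcal F_t$ is the history before $g_t$ is drawn.

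We drop their assumptions on solver error and staleness. The following conditions are design choices that can be enforced on every problem.

**(S)** $\kappa\ge n/2$, and $\frac12\min\{\kappa s,1\}\le\phi(s)\le\min\{\kappa s,\frac65\}$ for $s\in[0,1]$.

**(R1)** $\|\hat D_t\|_{\rm sp}\le b$ for all $t$, where $b\ge6/5$ is arbitrary.

**(R2)** $t-a_t\le1/\alpha$ for all $t$.

Condition (S) holds for $\lceil\log_{3/2}n\rceil$ classical Newton–Schulz steps. It also holds for the five published CacheMuon polynomials when $n\le1600$ (Appendix A). The residual gate enforces (R1) at every threshold. The age cap (R2) forces at most $\alpha N$ refreshes.

We now define the stored energy. At time $t$ put $Q=Q_{a_t}$, which is positive definite by (S), and $\|X\|_Q^2=\langle X,QX\rangle$. For a matrix $M$ let $\nu=\|M\|_F+\varepsilon$ and $X=M/\nu$. Let $Y$ be the point of the segment $\{cX_{a_t}:0\le c\le1\}$ nearest to $X$ in $\|\cdot\|_Q$. Set

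$$
S_t(M)=\frac\nu2\|X-Y\|_Q^2,\qquad Z_t(M)=Q(X-Y).
$$

We use the abbreviations

$$
Z_t=Z_t(M_t),\qquad V_t=G_t-M_{t-1},\qquad w_t=\tfrac12\langle\hat D_t,X_t\rangle,\qquad \mu=\varepsilon/\kappa .
$$

Finally, let $\tilde S_1=0$ and $\tilde S_t=S_{t-1}(M_{t-1}+\alpha\zeta_t)$ for $t\ge2$.

**Proposition 4.1 (Staleness stores energy).** *Under (A1), (A2) and (S), every refresh rule satisfies $\|\hat D_t-Z_t\|_{\rm sp}\le6/5$ and*

$$
\operatorname{av}\langle Z_t,V_t\rangle\ \ge\ \frac1\alpha\operatorname{av}(r_t\tilde S_t)-\operatorname{av}(w_t\|V_t\|_F)-\frac{2\alpha\sigma^2}{\mu}.
$$

*Remark 4.2.* Bounding $\langle Z_t,V_t\rangle$ one step at a time would lose about $b\|V_t\|_{\rm tr}$. The proposition avoids that loss. The term containing $w_t$ comes from renormalizing the momentum at each step.

Let $\hat e_0=e_0$ if $e_0\le\varepsilon/4$, and $\hat e_0=b\sqrt n\,e_0$ otherwise.

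**Theorem 4.3 (Convergence without bounded staleness).** *Assume (A1), (A2), (S) and (R1). Let $\mathcal E>0$ satisfy*

$$
\frac{\Delta_1}{N\eta}+\frac{\hat e_0}{N\alpha}+\frac{L\eta b}{\alpha}+\sigma\sqrt{n\alpha}+\frac{L\eta b^2}{2}\le\mathcal E. \tag{2}
$$

*(a) If $\varepsilon=8\kappa\mathcal E/n$ and (R2) holds, then $\mathcal G_N\le64\,\mathcal E$.*

*(b) Without (R2), $\mathcal G_N\le13n^{1/4}\varepsilon$ when $\varepsilon=8\kappa\mathcal E/n$, and $\mathcal G_N\le9n^{1/4}(b\mathcal E+\varepsilon)$ for arbitrary $\varepsilon>0$.*

*In particular, if $\sigma,\Delta_1>0$, then (2) holds for all sufficiently large $N$ with*

$$
\alpha=\sqrt{\frac{bL\Delta_1}{n\sigma^2N}},\qquad \eta=\sqrt{\frac{\alpha\Delta_1}{bLN}},\qquad \mathcal E=4\sigma\sqrt{n\alpha}=4\left(\frac{b\,n\sigma^2L\Delta_1}{N}\right)^{1/4}. \tag{3}
$$

*Remark 4.4.* Part (a) gives sample complexity $O(b\,n\sigma^2L\Delta_1/\mathcal E^4)$ for small $\mathcal E$. For bounded $b$ this matches the minimax lower bound of Zhang and Lin [2026], whose noise condition implies (A2). The last bound in (b) applies to CacheMuon with its original gate and normalization constant.

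The remaining dependence on $b$ is a property of the algorithm.

**Theorem 4.5 (Lower bound).** *There is a universal $c>0$ with the following property. Assume (S), $2\le b\le\sqrt n$, $\beta\ge1/2$ and $N\ge b/\alpha$. Let the cache be refreshed exactly when the gate rejects or (R2) would otherwise fail. Suppose that*

$$
\text{the gate accepts every candidate with singular values } s_1\le 3b/5 \text{ and } s_2,\dots,s_n\le 6/5. \tag{4}
$$

*Then for all $\eta,\varepsilon,L,\Delta>0$ there is an $F$ satisfying (A1), with $\Delta_1\le\Delta$, on which CacheMuon with exact gradients and $M_0=G_1$ has*

$$
\mathcal G_N\ge c\sqrt{\frac{bL\Delta}{\alpha N}} .
$$

*The same holds if the age cap is omitted.*

*Remark 4.6.* When $\sigma=e_0=0$ and $\alpha\le1/b$, Theorem 4.3(a) with the best $\eta$ matches this bound. At the momentum in (3), the lower bound equals $c(b\,n\sigma^2L\Delta/N)^{1/4}$. Appendix B contains the proofs for this section.

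## 5 Complexity and Implementation

**Practical triggers.** For a candidate $D=Q_{a_{t-1}}X_t$, define

$$
\operatorname{dev}(D)=\min_{0\le c\le1}\|D-c\hat D_{a_{t-1}}\|_F .
$$

A gate has *margin* $\theta>0$ if it accepts whenever $\operatorname{dev}(D)\le\theta$.

**Lemma 5.1.** *Under (S), the following gates enforce (R1) and have the stated margins.*

| Gate | Accepts exactly when | Norm bound $b$ | Margin |
|---|---|---|---|
| Residual, $\gamma\ge2$ | $\lVert DD^\top-I\rVert_F\le\gamma\sqrt n$ | $(1+\gamma\sqrt n)^{1/2}$ | $b/16$ |
| Spectral, $b\ge2$ | $\lVert D\rVert_{\rm sp}\le b$ | $b$ | $b-6/5$ |
| Segment | $\operatorname{dev}(D)\le\theta$ | $6/5+\theta$ | $\theta$ |

*The first two satisfy (4). For $\gamma<2$, the residual gate enforces (R1) with $b=\max\{6/5,(1+\gamma\sqrt n)^{1/2}\}$.*

The residual gate is the one used by Dev et al. Its sample factor in Theorem 4.3(a) is $b\asymp\gamma^{1/2}n^{1/4}$, compared with $b^4\asymp\gamma^2n$ from inexact-oracle bounds. The segment gate with $\theta=1$ attains the minimax rate. It stores the last fresh direction and replaces the product $DD^\top$ by $O(nm)$ operations.

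**FLOPs analysis.** Dev et al. show that caching saves arithmetic once the hit rate exceeds a threshold determined by the probe and solver costs. The next theorem bounds the hit rate.

**Theorem 5.2 (Miss rate).** *In the setting of Theorem 4.3(a), let $\beta\ge1/2$. Suppose the cache is refreshed only when a gate of margin $\theta$ rejects or (R2) would otherwise fail. Then*

$$
\operatorname{av}(r_t)\le\frac1N+\alpha+\frac{4n\alpha+(n\alpha)^2(1+e_0/\mathcal E)}{\theta^2}.
$$

With the parameters (3) and large $N$, the miss rate is $O(\alpha+n\alpha/\theta^2)=O(N^{-1/2})$. Caching therefore eventually saves arithmetic in expectation whenever a probe is cheaper than a fresh solve. For all three gates with $2\le b\le\sqrt n$, the miss rate is $O(n\alpha/b^2)$. No refresh rule improves this order in general.

**Proposition 5.3.** *Assume (S), $\sigma>0$, $n\alpha\le1$, $b^2\le2^{-19}n$ and $m\ge N$. Let $\varepsilon=8\kappa\mathcal E/n$ with $\mathcal E=4\sigma\sqrt{n\alpha}$. There is an instance of (A1)–(A2) on which every rule obeying (R1) and (R2) makes at least $\lfloor2^{-17}Nn\alpha/b^2\rfloor$ refreshes.*

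## 6 Discussion and Limitations

The sharp bound treats $\varepsilon$ as a tuned parameter and adds an age cap. Dev et al. use $\varepsilon=10^{-7}$ and no cap, and for that configuration we prove only Theorem 4.3(b). When their hypothesis holds with small $\bar\delta$, their numerical constant is better than ours.

Theorem 4.5 covers every step size and normalization constant at a given momentum. We have not ruled out that a much shorter momentum window improves the sample factor $b$. Proposition 5.3 concerns cached transforms applied to the current momentum; large-batch Muon can use fewer solves per sample by taking fewer steps. All results assume exact arithmetic, and we report no experiments.

## 7 Conclusion

CacheMuon converges even when its directions are far from the polar factor. With a tuned normalization constant and an age cap, admitting updates of norm $b\le\sqrt n$ costs at most a factor $O(b)$ in samples and leaves a miss rate of $O(n\alpha/b^2)$. Both bounds follow from one energy inequality, and both are tight at the prescribed momentum.

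## References

- T. Che. Second-order Muon done right: A principled marriage of spectral geometry and curvature. arXiv:2608.09763, 2026.
- L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
- S. Choudhury, X. Cheng, M. Takáč, S. Na, M. Kolar. Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- B. Dev, S. Bohara, M. Takáč, S. Horváth. CacheMuon: Using temporal preconditioning to approximate polar factor. arXiv:2606.16371, 2026.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020. arXiv:1910.01845.
- R. Eschenhagen, A. Defazio, T.-H. Lee, R. E. Turner, H.-J. M. Shi. Purifying Shampoo: Investigating Shampoo's heuristics by decomposing its preconditioner. arXiv:2506.03595, 2025.
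- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- K. Nam, S. Ahn. FOAM: Frequency and operator error-based adaptive damping method for reducing staleness-oriented error for Shampoo. arXiv:2606.02365, 2026.
- X. Qian, P. Richtárik. Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. arXiv:2606.21581, 2026.
- E. Shulgin et al. Beyond the ideal: Analyzing the inexact Muon update. arXiv preprint, 2025.
- A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim., 2017.
- J. C. Willems. Dissipative dynamical systems, Part I: General theory. Arch. Ration. Mech. Anal., 1972.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

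## A Solvers Satisfying (S)

**Classical iteration.** The map $p(x)=(3x-x^3)/2$ preserves $[0,1]$. On this interval $p(x)\le3x/2$ and

$$
1-p(x)=(1-x)^2(1+x/2)\le(1-x)^{3/2}.
$$

After $K$ steps we have $\kappa=(3/2)^K$ and $1-e^{-\kappa s}\le\phi(s)\le\min\{\kappa s,1\}$. This gives (S) once $\kappa\ge n/2$.

**Published coefficients.** The five quintics of Dev et al. [2026, Appendix B] have $\kappa\approx803.9$. Each has two positive critical points, obtained by solving a quadratic in $x^2$. Direct evaluation gives the following values.

| $k$ | Input interval | Left endpoint | Local maximum | Local minimum | Right endpoint |
|---|---|---|---|---|---|
| 1 | $[1/\kappa,1]$ | 0.00982 | 1.992 | 0.199 | 1.065 |
| 2 | $[0.0098,2]$ | 0.0383 | 1.966 | 0.197 | 1.112 |
| 3 | $[0.038,2]$ | 0.143 | 1.866 | 0.187 | 1.254 |
| 4 | $[0.14,1.87]$ | 0.437 | 1.560 | 0.440 | 0.991 |
| 5 | $[0.43,1.57]$ | 0.832 | 1.124 | 0.876 | 0.991 |

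Each interval maps into the next, so $0.83\le\phi\le1.13$ on $[1/\kappa,1]$. From zero to the right endpoint of its interval, each quintic satisfies $0\le p_k(x)\le p_k'(0)x$. Hence $\phi(s)\le\kappa s$.

For $s\le1/\kappa$, the input of $p_k$ lies in $[0,1/p_k'(0)]$, where $p_k$ is increasing and concave. Thus $\phi$ is concave on $[0,1/\kappa]$, and $\phi(s)\ge0.83\kappa s$ there. This proves (S) for $n\le1600$.

Finally, $L_Q\ge|\psi'(0)|$, the magnitude of the cubic coefficient of $\phi$. All five quintics contribute to it with the same sign, and the last contributes more than $1.44\cdot366^3>7\cdot10^7$.

## B Proofs for Section 4

Condition (S) gives $\frac12\le\psi(s^2)\le\kappa$ and $1/\psi(s^2)\le2(s+1/\kappa)$. Every anchor $a$ therefore satisfies

$$
\tfrac12I\preceq Q_a\preceq\kappa I,\qquad \operatorname{tr}Q_a^{-1}\le2\|X_a\|_{\rm tr}+\frac{2n}\kappa,\qquad\|Q_aX_a\|_{\rm sp}\le\tfrac65. \tag{5}
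$$

In particular $\|\hat D_t\|_F\le\kappa$. So $W_t$ and $G_t$ are bounded for each $t$, and all expectations below are finite.

**Lemma B.1.** *Fix $t$. Let $(\nu,X,Y)$ and $(\nu',X',Y')$ correspond to $M$ and $M'$, and put $c(M)=\frac12(\|X\|_Q^2-\|Y\|_Q^2)$. Then $0\le c(M)\le\frac12\|X\|_Q^2$, $\nu'\|X'-X\|_F\le2\|M'-M\|_F$, and*

$$
0\le S_t(M')-S_t(M)-\langle Z_t(M),M'-M\rangle+c(M)(\nu'-\nu)\le\frac2\mu\|M'-M\|_F^2. \tag{6}
$$

*Proof.* Projection onto the segment is nonexpansive in $\|\cdot\|_Q$ and fixes $0$. This gives the first claim. The second follows from $\|X\|_F\le1$ and

$$
\nu'(X'-X)=M'-M-(\nu'-\nu)X. \tag{7}
$$

Half the squared distance to a closed convex set in a Hilbert space is convex, and its gradient $X-Y$ is 1-Lipschitz. Hence

$$
0\le\tfrac12\|X'-Y'\|_Q^2-\tfrac12\|X-Y\|_Q^2-\langle Z_t(M),X'-X\rangle\le\tfrac12\|X'-X\|_Q^2 .
$$

Multiply by $\nu'$. By (7) and the identity $\langle Z_t(M),X\rangle-\frac12\|X-Y\|_Q^2=c(M)$, the middle expression becomes that of (6). The right side becomes at most $2\kappa\|M'-M\|_F^2/\nu'$, and $\nu'\ge\varepsilon$. ∎

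**Proof of Proposition 4.1.** We have $\hat D_t-Z_t=c\,Q_{a_t}X_{a_t}$ for some $c\in[0,1]$, so (5) gives the norm bound.

For $t\ge2$, split the momentum update into a noise step followed by a drift step:

$$
\tilde M_t=M_{t-1}+\alpha\zeta_t,\qquad M_t=\tilde M_t+\alpha V_t .
$$

The function $S_{t-1}$ is $\mathcal F_t$-measurable. Apply the upper bound in (6) to it, with $M=M_{t-1}$ and $M'=\tilde M_t$. The term linear in $\zeta_t$ has conditional mean zero. Jensen's inequality gives $\mathbb E[\nu'-\nu\mid\mathcal F_t]\ge0$, and $c(M)\ge0$. Therefore

$$
\mathbb E[\tilde S_t\mid\mathcal F_t]\le S_{t-1}(M_{t-1})+2\alpha^2\sigma^2/\mu. \tag{8}
$$

Next we claim that, on every sample path,

$$
\alpha\langle Z_t,V_t\rangle+\alpha w_t\|V_t\|_F\ \ge\ S_t(M_t)-\tilde S_t+r_t\tilde S_t. \tag{9}
$$

If $r_t=1$, then $Z_t=0$ and $S_t(M_t)=0$. The right side vanishes and the left side is nonnegative. If $r_t=0$, then $S_t=S_{t-1}$. In that case (9) follows from the lower bound in (6) with $M=M_t$ and $M'=\tilde M_t$, because $0\le c(M_t)\le w_t$ and $|\nu'-\nu|\le\alpha\|V_t\|_F$.

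Sum (9) and take expectations. By (8) and $S_N\ge0$,

$$
\sum_{t=1}^N\mathbb E[S_t(M_t)-\tilde S_t]\ge-2N\alpha^2\sigma^2/\mu .
$$

Dividing by $N\alpha$ completes the proof. ∎

From here through the proof of Theorem 4.3 we assume (A1), (A2), (S), (R1) and (2). We separate the noise from the momentum error by setting

$$
E_0=0,\qquad E_t=\beta E_{t-1}+\alpha\zeta_t,\qquad U_t=V_t+E_{t-1}.
$$

The definitions give

$$
M_t-M_{t-1}=\alpha U_t+E_t-E_{t-1},\qquad G_t-M_t=\beta V_t-\alpha\zeta_t=\beta U_t-E_t. \tag{10}
$$

**Lemma B.2.** *We have $\mathbb E\|E_t\|_F^2\le\alpha\sigma^2$ and $\|U_t\|_{\rm tr}\le\beta^{t-1}e_0+L\eta b/\alpha$. Each of $\operatorname{av}\|V_t\|_{\rm tr}$, $\operatorname{av}\|G_t-M_t\|_{\rm tr}$ and $\operatorname{av}\langle\hat D_t,G_t\rangle$ is at most $\mathcal E$.*

*Proof.* Orthogonality of martingale differences gives $\mathbb E\|E_t\|_F^2\le\alpha^2\sigma^2/(1-\beta^2)\le\alpha\sigma^2$. By (10), $U_{t+1}=\beta U_t+G_{t+1}-G_t$, and $\|G_{t+1}-G_t\|_{\rm tr}\le L\eta b$. Unrolling gives the bound on $U_t$.

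Since $\|\cdot\|_{\rm tr}\le\sqrt n\|\cdot\|_F$, the first two averages are at most $e_0/(N\alpha)+L\eta b/\alpha+\sigma\sqrt{n\alpha}$. For the third, sum the descent inequality

$$
F(W_{t+1})\le F(W_t)-\eta\langle\hat D_t,G_t\rangle+L\eta^2b^2/2
$$

and use (2). ∎

Let $h_t=\langle\hat D_t,M_t\rangle\ge0$. Put $\xi_t=0$ if $e_0\le\varepsilon/4$, and $\xi_t=\beta^{t-1}e_0$ otherwise. When $\varepsilon=8\kappa\mathcal E/n$, we have $\varepsilon\ge4\mathcal E$ and $\mu=8\mathcal E/n$. Then (2) and Lemma B.2 give

$$
\|U_t\|_{\rm tr}\le\frac\varepsilon2+\xi_t,\qquad b\sqrt n\operatorname{av}(\xi_t)\le\frac{\hat e_0}{N\alpha},\qquad\frac{\alpha\sigma^2}{\mu}\le\frac{\mathcal E}8. \tag{11}
$$

**Lemma B.3.** *If $\varepsilon=8\kappa\mathcal E/n$, then $\frac12\operatorname{av}(h_t)+\frac\beta\alpha\operatorname{av}(r_t\tilde S_t)\le4\mathcal E$.*

*Proof.* By (10),

$$
\langle\hat D_t,G_t\rangle=h_t+\beta\langle\hat D_t-Z_t,V_t\rangle+\beta\langle Z_t,V_t\rangle-\alpha\langle\hat D_t,\zeta_t\rangle. \tag{12}
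$$

By Proposition 4.1 and Lemma B.2, the second term averages to at least $-\frac65\mathcal E$.

From (5), $\|\hat D_t\|_F^2\le\kappa h_t/\nu_t\le h_t/\mu$. Young's inequality therefore gives

$$
\alpha\langle\hat D_t,\zeta_t\rangle\le\frac{h_t}8+\frac{2\alpha^2\|\zeta_t\|_F^2}{\mu},
$$

which averages to at most $\frac18\operatorname{av}(h_t)+\frac14\mathcal E$.

We also have $w_t\le h_t/(2\varepsilon)$ and $w_t\le\frac12\|\hat D_t\|_F\le\frac12\min\{b\sqrt n,\sqrt{h_t/\mu}\}$. By (11),

$$
w_t\|V_t\|_F\le w_t\Big(\frac\varepsilon2+\xi_t+\|E_{t-1}\|_F\Big)\le\frac{h_t}4+\frac{b\sqrt n\,\xi_t}2+\frac{h_t}8+\frac{\|E_{t-1}\|_F^2}{2\mu}.
$$

This averages to at most $\frac38\operatorname{av}(h_t)+\frac9{16}\mathcal E$. Averaging (12) and applying Proposition 4.1 now yields

$$
\mathcal E\ \ge\ \frac12\operatorname{av}(h_t)+\frac\beta\alpha\operatorname{av}(r_t\tilde S_t)-\Big(\frac65+\frac14+\frac9{16}+\frac14\Big)\mathcal E ,
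$$

which implies the claim. ∎

It remains to pass from $h_t$ to the nuclear norm. The inequality $\|M\|_{\rm tr}\le\|Q^{-1/2}\|_F\|Q^{1/2}M\|_F$ gives

$$
\|M_t\|_{\rm tr}^2\le h_t\,\nu_t\operatorname{tr}Q_{a_t}^{-1}. \tag{13}
$$

**Lemma B.4.** *If $\varepsilon=8\kappa\mathcal E/n$ and (R2) holds, then $\operatorname{av}\|M_t\|_{\rm tr}\le7\operatorname{av}(h_t)+6\mathcal E$.*

*Proof.* Let $a=a_t$, $H=\lfloor1/\alpha\rfloor$ and $I_t=\{j\ge1:t-H<j\le t\}$. This deterministic window contains $a+1,\dots,t$. We have

$$
E_t-E_a=\alpha\sum_{j=a+1}^t(\zeta_j-E_{j-1}).
$$

The sum of the $\zeta_j$ is the full sum over $I_t$ minus an initial partial sum. By Doob's $L^2$ inequality, its expected Frobenius norm is at most $3\sigma\sqrt H$. Hence $\mathbb E\|E_t-E_a\|_F\le4\sigma\sqrt\alpha$.

Define

$$
J_t=\alpha\sum_{j\in I_t}\|U_j\|_{\rm tr}+\sqrt n\|E_t-E_a\|_F,\qquad J_t'=\sqrt n\Big(\alpha\sum_{j\in I_t}\xi_j+\|E_t-E_a\|_F\Big).
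$$

Each index belongs to at most $H$ windows. Lemma B.2, (11) and (2) thus give $\operatorname{av}(J_t)\le4\mathcal E$ and $\operatorname{av}(J_t')\le4\mathcal E$. By (10) and (11),

$$
\|M_a\|_{\rm tr}\le\|M_t\|_{\rm tr}+J_t,\qquad\nu_t-\nu_a\le\varepsilon/2+J_t'/\sqrt n .
$$

Since $\|X_a\|_{\rm tr}\le\min\{\|M_a\|_{\rm tr}/\varepsilon,\sqrt n\}$, it follows that

$$
\nu_t\|X_a\|_{\rm tr}=\|M_a\|_{\rm tr}+(\nu_t-\nu_a)\|X_a\|_{\rm tr}\le\tfrac32\|M_a\|_{\rm tr}+J_t'.
$$

Also $n\nu_t/\kappa\le2\|M_t\|_F+8\mathcal E$. Substituting into (5) gives

$$
\nu_t\operatorname{tr}Q_a^{-1}\le7\big(\|M_t\|_{\rm tr}+R_t\big),\qquad R_t=\frac{3J_t+2J_t'+16\mathcal E}{7}.
$$

For nonnegative numbers, $x^2\le y(x+R)$ implies $x\le y+R$. So (13) yields $\|M_t\|_{\rm tr}\le7h_t+R_t$. Finally, $\operatorname{av}(R_t)\le6\mathcal E$. ∎

**Proof of Theorem 4.3.** For (a), Lemma B.3 gives $\operatorname{av}(h_t)\le8\mathcal E$. Lemmas B.4 and B.2 then give $\mathcal G_N\le56\mathcal E+6\mathcal E+\mathcal E$.

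For (b), (5) gives $\operatorname{tr}Q_{a_t}^{-1}\le6\sqrt n$ and $2h_t\ge(\nu_t-\varepsilon)^2/\nu_t\ge\nu_t-2\varepsilon$. By (13), $\|M_t\|_{\rm tr}\le4n^{1/4}(h_t+\varepsilon)$. Hence

$$
\mathcal G_N\le4n^{1/4}\big(\operatorname{av}(h_t)+\varepsilon\big)+\mathcal E .
$$

For the tuned $\varepsilon$, use $\operatorname{av}(h_t)\le8\mathcal E\le2\varepsilon$. For arbitrary $\varepsilon$, use $h_t\le\langle\hat D_t,G_t\rangle+b\|G_t-M_t\|_{\rm tr}$, which gives $\operatorname{av}(h_t)\le2b\mathcal E$.

Under (3), the first, third and fourth terms of (2) each equal $\mathcal E/4$. The other two are $O(N^{-1/2})$. ∎

The lower bound needs an interpolation lemma.

**Lemma B.5.** *Let finitely many triples $(y_t,q_t,f_t)\in\mathbb R^4\times\mathbb R^4\times\mathbb R$ satisfy, for all $t,j$,*

$$
|q_t-q_j|\le L_0|y_t-y_j|,\qquad|f_t-f_j-\langle q_j,y_t-y_j\rangle|\le L_0|y_t-y_j|^2 .
$$

*Then some $f$ with $7L_0$-Lipschitz gradient has $f(y_t)=f_t$, $\nabla f(y_t)=q_t$ and $\inf f=\min_t\big(f_t-|q_t|^2/(14L_0)\big)$.*

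*Proof.* Drori and Shamir [2020, Appendix A.1], extending Taylor et al. [2017], prove the following. If

$$
\frac{|q_t-q_j|^2}{2L'}-\frac{L'}4\Big|y_t-y_j-\frac{q_t-q_j}{L'}\Big|^2\le f_t-f_j-\langle q_j,y_t-y_j\rangle\quad\text{for all }t,j,
$$

then there is an interpolant with $L'$-Lipschitz gradient and minimum $\min_t(f_t-|q_t|^2/(2L'))$. For $L'=7L_0$, the left side is at most $(\frac1{14}-\frac97)L_0|y_t-y_j|^2\le-L_0|y_t-y_j|^2$. ∎

**Proof of Theorem 4.5.** In the construction, one row of the momentum vanishes at every refresh, so the cache applies its full gain to that row. Between refreshes this row moves the iterate quickly. The objective uses that motion to rotate a high-rank gradient faster than the momentum can follow.

Below, $C$ and the $O(\cdot)$ constants are universal. The scales $\ell,\mathcal E>0$ are chosen at the end.

*Step 1: coordinates.* Let $\Lambda=b/2\ge1$ and $k=2\lfloor(n-2)/2\rfloor$, so that $k\ge n/4\ge\Lambda^2$. For $z\in\mathbb R^2\times\mathbb C\cong\mathbb R^4$, let

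$$
T(z)=\operatorname{diag}\big(z_1,z_2,R(z_3),\dots,R(z_3)\big),
$$

padded with zeros. Here $R(z_3)$ is the real $2\times2$ matrix of multiplication by $z_3$, repeated $k/2$ times.

Define the linear map $\Theta$ by letting $T(\Theta W)$ be the orthogonal projection of $W$ onto the range of $T$. Each of the three coordinates of $\Theta W$ has modulus at most $\|W\|_{\rm sp}$. Also $\Theta^*q=T(q_1,q_2,q_3/k)$, whose nuclear norm is $|q_1|+|q_2|+|q_3|$. So if $\nabla f$ is $L'$-Lipschitz, then $F=f\circ\Theta$ satisfies (A1) with constant $3L'$.

*Step 2: amplitudes.* For $s>0$ put

$$
d=\phi(s),\qquad\nu=\frac{\varepsilon}{1-\sqrt{ks^2+2\Lambda^2d^2/\kappa^2}},\qquad x=ks\nu,\qquad\varrho=\frac{\Lambda d\nu}{\kappa},\qquad\omega=\min\Big\{1,\frac{\ell\eta\Lambda d}{\mathcal E}\Big\}.
$$

As $s$ increases from $0$ to the first zero of the denominator, which lies in $(0,1)$, $x$ varies continuously from $0$ to $\infty$. We can therefore choose $s$ so that $x(1+\omega/\alpha)=\mathcal E$. Using $d\le\kappa s$, we obtain

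$$
\Lambda\varrho\le x\le\mathcal E,\qquad x\omega/\alpha\le\mathcal E,\qquad\mathcal E\omega\le\ell\eta\Lambda d. \tag{14}
$$

*Step 3: the trajectory.* Let $P=\lfloor1/\alpha\rfloor+1$. Then $P\ge3$ and $1/\alpha<P\le2/\alpha\le N$.

In the *slow case* $\omega\le\alpha$, set $u_t=0$ for all $t$. In the *fast case* $\omega>\alpha$, set $u_0=0$ and $u_t=\sin^2(\pi(t-1)/P)$ for $t\ge1$. In both cases let $\chi_t=u_{t-1}u_t$ and $\tau_t=\omega\sum_{j=1}^t\chi_j$. Define

$$
v_t=\big(\varrho\sqrt{2-u_t^2},\ \varrho u_t,\ xe^{i\tau_t}\big),\qquad q_t=v_{t-1}+\frac{v_t-v_{t-1}}\alpha .
$$

Note that $v_0=v_1=q_1$.

Suppose the algorithm receives the gradients $\Theta^*q_t$. Then $M_t=\Theta^*v_t$ and $\nu_t=\nu$ for all $t$. At the times $t=1+jP$ we have $u_t=0$, so the Gram matrices at these times coincide. Their common transform maps $X_t$ to $T(z_t)$, where

$$
z_t=\big(d_1\sqrt{1-u_t^2/2},\ \Lambda du_t,\ de^{i\tau_t}\big),\qquad d_1=\phi(\sqrt2\Lambda d/\kappa).
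$$

By (S), $d\le6/5$ and $d/3\le d_1\le\min\{6/5,\sqrt2\Lambda d\}$. By (4), the gate never rejects. Hence $\hat D_t=T(z_t)$ for all $t$, with or without the age cap.

Set $y_1=\Theta W_1$ and $y_{t+1}=y_t-\eta z_t$. By induction, CacheMuon follows this trajectory on $f\circ\Theta$ for any $f$ with $\nabla f(y_t)=q_t$ for $t\le N$.

*Step 4: smoothness.* Let $\lambda_t=\eta(d_1+\Lambda du_t)$. Then $\eta|z_t|\le4\lambda_t$, and the first two coordinates of $\eta z_t$ sum to at least $\lambda_t/\sqrt2$. Consequently,

$$
|y_t-y_j|\ge\tfrac12(\lambda_j+\dots+\lambda_{t-1})\qquad(j<t). \tag{15}
$$

We claim that $|q_{t+1}-q_t|\le C\ell\lambda_t$. In the slow case $q_t$ is constant. In the fast case, write

$$
q_{t+1}-q_t=(v_t-v_{t-1})+(v_{t+1}-2v_t+v_{t-1})/\alpha .
$$

In the first two coordinates, $v_t$ has first differences $O(\varrho\alpha)$ and second differences $O(\varrho\alpha^2)$. This includes $t=1$, because $u_2=O(\alpha^2)$. These coordinates contribute $O(\varrho\alpha)$, and (14) gives

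$$
\varrho\alpha\le\mathcal E\omega/\Lambda\le\ell\eta d\le3\ell\lambda_t .
$$

For the third coordinate, use $\chi_t\le u_t$ and $|\chi_{t+1}-\chi_t|\le2\pi\alpha u_t$. Its contribution is at most

$$
x\Big(\omega\chi_t+\frac{\omega|\chi_{t+1}-\chi_t|+\omega^2\chi_t^2}{\alpha}\Big)\le\frac{9x\omega^2u_t}{\alpha}\le9\ell\eta\Lambda du_t\le9\ell\lambda_t .
$$

This proves the claim.

Define $f_1=0$ and $f_{t+1}=f_t-\eta\langle q_t,z_t\rangle+2\ell\lambda_t^2$. For two indices $t,j$, let $\Sigma$ be the sum of the $\lambda$'s over the steps between them. Summing the claim gives $|q_t-q_j|\le C\ell\Sigma$. Summing the increments of $f_t$ then gives

$$
|f_t-f_j-\langle q_j,y_t-y_j\rangle|\le C\ell\Sigma\cdot4\Sigma+2\ell\Sigma^2 .
$$

By (15), Lemma B.5 applies to the triples with $t\le N$, with $L_0=C_0\ell$ for a universal $C_0\ge1$. Let $f$ be the resulting function.

*Step 5: the objective gap.* The first two coordinates of $q_t$ are $O(\varrho)$, and those of $z_t$ are $O(\Lambda d)$. By (14), they contribute $O(xd)$ to $\langle q_t,z_t\rangle$. The third coordinate contributes

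$$
xd\Big(\cos(\omega\chi_t)+\frac{1-\cos(\omega\chi_t)}\alpha\Big)\le xd+\frac{xd\,\omega^2u_t^2}{\alpha}\le xd+\frac{\ell\lambda_t^2}{\eta}.
$$

Thus $f_t-f_{t+1}\le C\eta xd-\ell\lambda_t^2$, where $x\le\alpha\mathcal E/\omega$.

If $\omega<1$, the definition of $\omega$ bounds this decrease by $C\alpha\mathcal E^2/(\ell\Lambda)$. If $\omega=1$, we are in the fast case and

$$
f_t-f_{t+1}\le C\alpha\mathcal E\,\eta d-\ell(\eta d)^2\big(\tfrac19+\Lambda^2u_t^2\big).
$$

Maximizing over $\eta d$ bounds the decrease in one step by $C\alpha^2\mathcal E^2/\ell$. The mean of $u_t^2$ over a period is at least $1/4$. Summing over a full period before maximizing therefore bounds its decrease by $CP\alpha^2\mathcal E^2/(\ell\Lambda^2)$.

Split the first $t-1$ steps into full periods and fewer than $P$ remaining steps. In all cases,

$$
f_1-f_t\le\frac{C\mathcal E^2}{\ell}\Big(\frac{N\alpha}{\Lambda}+1\Big)\qquad(t\le N).
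$$

Since $|q_t|\le C\mathcal E$ and $N\alpha\ge\Lambda$, Lemma B.5 gives $\Delta_1\le C_1\mathcal E^2N\alpha/(\ell\Lambda)$ for a universal $C_1$.

*Step 6: the gradients.* The norm $\|G_t\|_{\rm tr}$ is at least the modulus of the third coordinate of $q_t$. In the slow case this is $x\ge\mathcal E/2$. In the fast case $x\omega/\alpha\ge\mathcal E/2$, so the modulus is

$$
x\Big|1+\frac{e^{i\omega\chi_t}-1}{\alpha}\Big|\ge\frac{x\sin(\omega\chi_t)}\alpha\ge\frac{\mathcal E\chi_t}4 .
$$

The sequence $\chi_t$ has period $P$ and mean $\frac14+\frac18\cos(2\pi/P)\ge\frac18$. Full periods cover at least half of the $N$ steps. Hence $\mathcal G_N\ge\mathcal E/64$ in both cases.

Choosing $\ell=L/(21C_0)$ and $\mathcal E=\sqrt{\ell\Lambda\Delta/(C_1N\alpha)}$ completes the proof. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** Fresh directions have spectral norm at most $6/5$. The claims about the spectral and segment gates follow from this and the triangle inequality.

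Now consider the residual gate, and let $s_j$ be the singular values of $D$. Acceptance implies $s_1^2\le1+\gamma\sqrt n$, which gives (R1).

Let $\gamma\ge2$, so that $b^2\le\frac32\gamma\sqrt n$. Since $(s^2-1)^2\le s^4+1$, rejection implies $\sum_js_j^4>(\gamma^2-1)n$. The Frobenius norm dominates the Schatten 4-norm, so

$$
\operatorname{dev}(D)>\big((\gamma^2-1)^{1/4}-\tfrac65\big)n^{1/4}\ge0.08\sqrt\gamma\,n^{1/4}\ge b/16 .
$$

Finally, a candidate as in (4) has

$$
\|DD^\top-I\|_F^2\le n+(3b/5)^4\le n+0.3\gamma^2n\le\gamma^2n,
$$

so it is accepted. ∎

**Proof of Theorem 5.2.** The first step and the age cap account for at most $1+\alpha N$ refreshes.

Suppose the gate rejects $D=Q_{a_{t-1}}X_t$. By (5), $\|Z_{t-1}(\tilde M_t)\|_F^2\le2\tilde S_t/\mu$. By Lemma B.1, the normalizations of $\tilde M_t$ and $M_t$ differ by at most $2\alpha\|V_t\|_F/\varepsilon$ in Frobenius norm. Hence

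$$
\theta<\operatorname{dev}(D)\le\sqrt{2\tilde S_t/\mu}+2\alpha\|V_t\|_F/\mu .
$$

Squaring gives

$$
\theta^2\,\mathbf 1\{\text{rejection at }t\}\le\frac{4r_t\tilde S_t}{\mu}+\frac{8\alpha^2\|V_t\|_F^2}{\mu^2}.
$$

Lemma B.3 gives $\operatorname{av}(r_t\tilde S_t)\le8\alpha\mathcal E$. Lemma B.2 and (2) give

$$
\operatorname{av}\|V_t\|_F^2\le3\Big(\frac{e_0^2}{N\alpha}+\frac{L^2\eta^2b^2}{\alpha^2}+\alpha\sigma^2\Big)\le3\mathcal E(e_0+\mathcal E).
$$

Substituting $\mu=8\mathcal E/n$ proves the theorem. ∎

**Proof of Proposition 5.3.** Take $F\equiv0$ and $M_0=0$. Here $\mu^2=2^{10}\alpha\sigma^2/n$. Let $k=\lceil2^{16}b^2/(n\alpha)\rceil$. The hypotheses give

$$
k\le2^{17}b^2/(n\alpha),\qquad\alpha k\le1/4,\qquad nk\ge2/\alpha .
$$

Divide time into blocks of $k$ steps, and assign the blocks to the $n$ rows cyclically. Let $\zeta_t$ have a single nonzero entry $\pm\sigma$, with an independent fair sign, in column $t$ of the assigned row. Then (A2) holds and all Gram matrices are diagonal. Also $\|M_t\|_F\le\sigma\sqrt\alpha\le\varepsilon$, so $\nu_t\le2\varepsilon$.

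Suppose a full block ending at time $t$ contains no refresh. The assigned row of $M_t$ has squared norm at least

$$
\alpha^2\sigma^2k\beta^{2k}\ge\tfrac12\alpha^2\sigma^2k\ge32b^2\mu^2 .
$$

The anchor $a_t$ precedes the block, and (R2) gives $a_t\ge t-nk/2$. Earlier blocks of the same row ended at the times $t-jnk$ with $j\ge1$. That row of $M_{a_t}$ therefore has squared norm at most

$$
\alpha^2\sigma^2k\sum_{j\ge1}e^{-j\alpha nk}\le\frac{\alpha\sigma^2}{n}\le\mu^2 .
$$

The same row of $X_{a_t}$ has norm at most $1/\kappa$. By (S), the corresponding diagonal entry of $Q_{a_t}$ is at least $\kappa/2$. It follows that

$$
\|\hat D_t\|_{\rm sp}\ge\frac\kappa2\cdot\frac{\sqrt{32}\,b\mu}{2\varepsilon}=\sqrt2\,b,
$$

which contradicts (R1). Each of the $\lfloor N/k\rfloor$ full blocks must therefore contain a refresh. ∎
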